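\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}
\usepackage[bf,sf]{titlesec}
\usepackage[labelfont={bf,sf}]{caption}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\qedblack}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Pl}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mf}{\mathcal M_{\mathrm{fin}}}
\newcommand{\Mc}{\mathcal M_{\mathrm{cvx}}}

\title{\sffamily\bfseries Sharp Exponents for the Value of Model Elimination\\
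in Minimax Adaptive Control of Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the disturbances of a positive linear system are nonnegative, a measured
transition can rule out a candidate model. When they may take either sign, it
cannot. We determine how much this difference is worth in minimax adaptive
control, for compact model sets with a common input bound and a fixed bound
$L\geq3$ on one-step growth. Let $g>2$ be a fixed noninteger. Among systems with
$n$ states, any number of inputs, and optimal disturbance-to-state $\ell_1$-gain
at most $g$ under nonnegative disturbances, the largest optimal gain under signed
disturbances is of order $n^{\lfloor g\rfloor-1}$, up to a power of $\log n$. For
convex model sets, the exponent is $\lfloor g\rfloor-2$. Thus the gain in one
problem is the exponent in the other. The upper bounds come from a conversion
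that applies to any policy. The lower bounds come from an explicit family in
which each nonnegative disturbance that conceals the model forces a larger one at
the next step. The finite family also shows that the pairwise Bellman certificate
of Bencherki, Ohlin and Meijer, and every certainty-equivalence law built from
model-based optimal gains, can miss the optimal gain under nonnegative
disturbances by an arbitrary power of the dimension.
\end{abstract}

\section{Introduction}

Minimax adaptive control asks for the smallest worst-case gain that feedback can
guarantee when an adversary chooses both the disturbances and a fixed, unknown
plant \cite{DB94,Vin04}. If the disturbances are penalized but otherwise
unrestricted, every model explains every observation, at some price. The
controller then has to weigh models against each other. For finite model sets,
Rantzer \cite{Ran21} showed how to certify such a controller with a value
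function indexed by pairs of models. Explicit solutions of the Bellman inequality
are now also available for some continuum model sets \cite{Ran26}.

Positive systems admit two natural disturbance classes. A \emph{signed}, or
positivity-preserving, disturbance may add or remove material as long as the
state remains nonnegative. A \emph{nonnegative} disturbance may only add
material. For a known plant the optimal cost is linear in the state
\cite{Ran22,GTR23}, and the two classes give the same optimal $\ell_1$-gain. For
an unknown plant, Bencherki, Ohlin and Meijer \cite{BOM26} observed a structural
difference: under nonnegative disturbances, a model whose prediction exceeds the
measurement in any coordinate is eliminated for good. They build an information
state on the resulting consistency set and contrast it with the earlier signed
formulation \cite[Section~6 and Table~1]{BOM26}. The comparison concerns
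learning, memory and input bounds. It leaves open whether elimination improves
the achievable gain. Indeed, with a common input bound and fixed feedback gains,
their sufficient condition is the one already known for signed disturbances
\cite[Remark~6]{BOM26}.

Related work does not answer this question. Consistency sets for bounded
two-sided noise underlie the controllers in \cite{HLDY21}, and Ho \cite{Ho26}
computes the exact minimax peak for a scalar plant in that setting. Chen and
Hazan \cite{CH21} show that the cost of controlling an unknown linear system can
be exponential in its dimension. These results do not compare one-sided with
two-sided disturbances. Such a comparison is classical for searching with lies:
with $k$ lies, $k$ fixed, allowing errors in only one direction asymptotically
multiplies the number of distinguishable candidates by $2^k$ \cite{DS04}. We are
not aware of an earlier quantitative comparison in adaptive control.

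We find that the effect is large and can be described precisely. To conceal the
model, a signed adversary can erase a revealing signal while it is still small. A
nonnegative adversary must instead add the signals that the other models would
have produced. The added material then passes through the plant and produces new
revealing signals. The cost of concealment can therefore be multiplied by almost
$n$ at every step, even if the part of the plant that carries the signals is
contractive. A gain of $g$ gives the controller about $g$ steps in which to wait
for this to happen.

\textbf{Contributions.}
Let $\gamma_+$ and $\gamma_\pm$ be the optimal disturbance-to-state $\ell_1$-gains
of deterministic policies under nonnegative and signed disturbances. All results
assume a common input bound and a bound $L$ on one-step growth.
\begin{itemize}
\item[\textit{(C1)}] We convert any policy for nonnegative disturbances into one
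for signed disturbances. If $\gamma_+\leq g$, this gives
$\gamma_\pm\leq Cn^{\lfloor g\rfloor-1}$, with $C$ depending only on $g$ and $L$.
For convex model sets and $g\geq2$, it gives
$\gamma_\pm\leq Cn^{\lfloor g\rfloor-2}$; see Section~\ref{sec:upper}.

\item[\textit{(C2)}] We construct a finite model set and an explicit elimination
policy that controls both this set and its convex hull. For $L\geq3$ and
noninteger $g>2$, these sets attain the two bounds up to a power of $\log n$; see
Sections~\ref{sec:family} and~\ref{sec:sharp}.

\item[\textit{(C3)}] We show that \cite[Theorem~2]{BOM26} never certifies a gain
below $\gamma_\pm$, however its feedback gains depend on the consistency set. On
our finite family, every law that switches among the model-based optimal gains
also has gain of order at least $(n/\log n)^{\lfloor g\rfloor-1}$ under
\emph{nonnegative} disturbances, although $g$ is achievable; see
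Section~\ref{sec:ce}.
\end{itemize}
Two devices in the lower bound are borrowed. The adversary fixes the dynamics one
new direction at a time, as in \cite{CH21}, and it cancels weak excitation, as for
instance in \cite{Ho26}. The compounding cost of concealment and the matching
conversion appear to be new.

\textbf{Organization.}
Section~\ref{sec:problem} defines the two gains. Sections~\ref{sec:upper}
and~\ref{sec:family} give the conversion and the construction, and
Section~\ref{sec:sharp} combines them. Section~\ref{sec:ce} treats certificates
and certainty equivalence (CE). Section~\ref{sec:conclusion} lists what remains
open. The longer proofs are collected in the appendix.

\noindent\textbf{Notation.}
Inequalities, absolute values and maxima of vectors and matrices are taken entry
by entry. We write $(a)_+=\max\{a,0\}$ and $(a)_-=\max\{-a,0\}$. The $\ell_1$ norm
and its induced matrix norm, the largest absolute column sum, are both written
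$\|\cdot\|$. Entries are written $[a]_j$ and $[F]_{ij}$, the unit vectors are
$e_j$, and $\one$ is the all-ones vector. The number of elements of a set $S$ is
$|S|$, which may be infinite. Logarithms are natural.

\section{Problem formulation}\label{sec:problem}

\subsection{Positive system class}

Consider
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad |u_t|\leq Ex_t,\qquad x_0\in\R^n_+,
\end{equation}
where $E\in\R_+^{m\times n}$ is known and $(A,B)$ is a fixed, unknown element of a
known set $\M$.

\begin{assumption}[Common input bound]\label{ass:pos}
The set $\M\subset\R_+^{n\times n}\times\R^{n\times m}$ is nonempty and compact,
and $A\geq|B|E$ for all $(A,B)\in\M$.
\end{assumption}

\begin{assumption}[One-step growth]\label{ass:growth}
The number $L\geq1$ satisfies $\|A+|B|E\|\leq L$ for all $(A,B)\in\M$.
\end{assumption}

It follows that, for every model,
\begin{equation}\label{eq:basic}
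x\geq0,\quad |u|\leq Ex
\qquad\Longrightarrow\qquad
Ax+Bu\geq0,\quad \|Ax+Bu\|\leq L\|x\|.
\end{equation}
A disturbance sequence is \emph{nonnegative} if $w_t\geq0$ for all $t$, and
\emph{signed} if $w_t\geq-(Ax_t+Bu_t)$ for all $t$. The input set is the same for
both classes. We thereby separate the effect of elimination on information from
the enlargement of the input set that \cite{BOM26} also allows.

\subsection{A comparison problem}

A \emph{policy} $\mu$ assigns to every finite sequence $x_0,\dots,x_t$ in $\R^n_+$
an input $u_t=\mu_t(x_0,\dots,x_t)$ with $|u_t|\leq Ex_t$. It \emph{has gain
$\gamma$} for a disturbance class if
\begin{equation}\label{eq:gain}
\sum_{t=0}^{T}\|x_t\|\leq\gamma\Bigl(\|x_0\|+\sum_{t=0}^{T-1}\|w_t\|\Bigr)
\end{equation}
for all $T\geq0$, all $x_0\geq0$, all models in $\M$ and all disturbances in the
class. Let $\gamma_+$ and $\gamma_\pm$ be the infima of the achievable gains for
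nonnegative and signed disturbances. Then
$1\leq\gamma_+\leq\gamma_\pm\leq\infty$.

The number $\gamma_+$ is the feasibility threshold of \cite[Problem~1]{BOM26} with
$s=\one$, $r=0$ and penalty vector $\gamma\one$, which is the form of cost used in
the numerical experiment there. The value of that game is
\[
J_\gamma(x_0)=\inf_\mu\ \sup_{(A,B)\in\M,\ w\geq0,\ T\geq0}\
\sum_{t=0}^T\bigl(\|x_t\|-\gamma\|w_t\|\bigr).
\]

\begin{lemma}[Gain and game value]
Under Assumption~\ref{ass:pos}, $\gamma_+$ is the infimum of all $\gamma\geq0$
such that $J_\gamma(x_0)<\infty$ for every $x_0\geq0$.
\end{lemma}

{\em Proof.}
A policy with gain $\gamma$ gives $J_\gamma(x_0)\leq\gamma\|x_0\|$. Conversely,
let $\mu$ have cost at most $J\in(0,\infty)$ from the zero state, and let
$\eta>0$. Given $x_0\neq0$, put $c=J/(\eta\|x_0\|)$ and apply
$u_t=c^{-1}\mu_{t+1}(0,cx_0,\dots,cx_t)$. The sequence $0,cx_0,cx_1,\dots$ is a
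closed-loop trajectory of $\mu$ with disturbances $cx_0,cw_0,cw_1,\dots$. Taking
$w_T=0$ and dividing the cost bound by $c$ gives \eqref{eq:gain} with
$\gamma+\eta$. If $x_0=0$, start this rule at the first nonzero state, which
equals the preceding disturbance. \qedblack

\begin{problem}\label{pb}
Fix $L$ and $g$. Let $G(n,g)$ be the supremum of $\gamma_\pm$ over all pairs
$(\M,E)$ with at most $n$ states and any number of inputs that satisfy
Assumptions~\ref{ass:pos}--\ref{ass:growth} and $\gamma_+\leq g$. Let
$G_{\mathrm{cvx}}(n,g)$ be the same supremum over convex $\M$. Determine how these
quantities grow with $n$.
\end{problem}

\section{From nonnegative to signed disturbances}\label{sec:upper}

A policy designed for nonnegative disturbances may discard the true model after an
arbitrarily small negative disturbance. We prevent this by showing the policy a
padded state $x_t+d_t$, where $d_t\geq0$ is large enough to keep every model with
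small residuals consistent. The padding passes through the models at the next step
and must be covered again. It can grow by a factor $nL$ per step, so the policy is
restarted after at most $H$ steps.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:pos}--\ref{ass:growth} hold. Suppose that some policy has
gain $\gamma$ for nonnegative disturbances, and let $H\geq1$ be an integer with
$\Delta\coloneqq H+1-\gamma>0$. Put $N=\min\{n,|\M|\}$, and choose $h$ by either
of the following rules:
\begin{enumerate}[label=\textit{(\roman*)}]
\item $h=H-1$;
\item $h=H-2$, provided that $\M$ is convex and $H\geq2$.
\end{enumerate}
Then there is a policy such that, for all models, initial states, horizons and
signed disturbances,
\begin{equation}\label{eq:upper}
\sum_{t=0}^T\|x_t\|\leq\frac{48H^5L^{3H}}{\Delta^2}
\Bigl(\|x_0\|+\sum_{t=0}^{T-1}\bigl(\|(w_t)_+\|+N^h\|(w_t)_-\|\bigr)\Bigr).
\end{equation}
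In particular, $\gamma_\pm\leq48H^5L^{3H}\Delta^{-2}N^h$.
\end{theorem}
{\em Proof.} See Appendix~\ref{app:upper}. \qedblack

\begin{remark}
Theorem~\ref{thm:upper} has three immediate consequences.
\begin{enumerate}[label=\textit{(\roman*)}]
\item With a common input bound, $\gamma_+$ is finite if and only if $\gamma_\pm$
is finite.
\item The dimension enters \eqref{eq:upper} only through the weight on the
negative part of the disturbance.
\item The bound does not depend on $n$ if $\gamma<2$, if $\M$ is convex and
$\gamma<3$, or if the number of models is bounded.
\end{enumerate}
\end{remark}

The factor $N^h$ comes from estimating an entrywise maximum crudely, $h$ times in
succession. The next section shows that essentially all of these losses can occur
in one system.

\section{A model class with a compounding cost of concealment}\label{sec:family}

\subsection{The models}

Fix an integer $h\geq1$ and a number $\eta\in(0,1]$. Put
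$\alpha=\eta/(8(h+2)^2)$, take any integer $q\geq4\alpha^{-4}$, and define
\begin{equation}\label{eq:param}
\lambda=1+\alpha,\qquad Q=\frac{\alpha^2q}{4},\qquad
\eps=\frac1{\alpha Q^h},\qquad
D=\Bigl\lceil\frac{\log(1/\eps)}{\log\lambda}\Bigr\rceil .
\end{equation}
Note that $Q\geq\alpha^{-2}$, $\eps\leq\alpha\leq1/72$ and $\lambda^D\geq1/\eps$.

The system has levels $k=0,\dots,D$, written as superscripts. Level $k$ contains a
\emph{chain state} $z^k\in\R^q_+$ and a \emph{beacon} $y^k\in\R^q_+$. Thus
$x=(z,y)$ and $n=2q(D+1)$. For $k=1,\dots,D$, the link from level $k-1$ to level
$k$ is called \emph{gate $k$}. Its inputs form a matrix $u^k\in\R^{q\times q}$,
and $E$ is defined by
\begin{equation}\label{eq:E}
\bigl|[u^k]_{ij}\bigr|\leq[z^{k-1}]_i,\qquad i,j=1,\dots,q .
\end{equation}
There is one model for each
$\theta=(\theta_0,\dots,\theta_D)\in\{1,\dots,q\}^{D+1}$. Without disturbances,
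its dynamics are $z^0_{t+1}=0$ and
\begin{align}
z^k_{t+1}&=\lambda\Bigl([z^{k-1}_t]_{\theta_{k-1}}
+\frac12[u^k_t]_{\theta_{k-1}\theta_k}
-\frac1{2q}\sum_{j=1}^q[u^k_t]_{\theta_{k-1}j}\Bigr)e_{\theta_k},
&&1\leq k\leq D,\label{eq:chain}\\
y^k_{t+1}&=b^k_t\,e_{\theta_k},\qquad
b^k_t\coloneqq\tfrac14\one^\top y^k_t+\eps\,\one^\top z^{k-h-1}_t,
&&0\leq k\leq D,\label{eq:beacon}
\end{align}
where $z^\ell=0$ for $\ell<0$. Let $\Mf$ be the set of the resulting pairs
$(A,B)$, and let $\Mc$ be its convex hull.

Averaged over $\theta_k$, the two input terms in \eqref{eq:chain} cancel. A
controller that knows nothing about $\theta_k$ therefore cannot prevent growth by
the factor $\lambda$ at gate $k$. Beacon $k$ displays $\theta_k$. It receives a
seed of relative size $\eps$, and there are $h$ beacon transitions before the
material that sent the seed reaches gate $k$.

\subsection{An elimination policy}

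For each gate, keep a list of candidate labels:
\begin{equation}\label{eq:list}
S^k_0=\{1,\dots,q\},\qquad
S^k_{t+1}=\bigl\{j\in S^k_t:\ [y^k_{t+1}]_j\geq\alpha b^k_t\bigr\}.
\end{equation}
Call gate $k$ \emph{resolved} at time $t$ if $|S^k_t|\leq\alpha q$, and apply
\begin{equation}\label{eq:policy}
[u^k_t]_{ij}=
\begin{cases}
0,&\text{gate $k$ is not resolved},\\
-[z^{k-1}_t]_i,&\text{gate $k$ is resolved and }j\in S^k_t,\\
+[z^{k-1}_t]_i,&\text{gate $k$ is resolved and }j\notin S^k_t.
\end{cases}
\end{equation}
The policy acts against all remaining labels at once. It does not need to identify
the model.

\begin{theorem}\label{thm:family}
With the parameters \eqref{eq:param} and the input bound \eqref{eq:E}, the
following statements hold.
\begin{enumerate}[label=\textit{(\roman*)}]
\item Both $\Mf$ and $\Mc$ satisfy Assumptions~\ref{ass:pos}--\ref{ass:growth}
with $L=3$. Moreover, $n\leq5\alpha^{-1}hq\log q$ and $m\leq n^2$.
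\item For nonnegative disturbances, the policy \eqref{eq:list}--\eqref{eq:policy}
has gain $h+1+\eta$ on $\Mf$ and gain $h+2+\eta$ on $\Mc$.
\item For both model sets,
\[
\gamma_\pm\geq\frac1{2\eps}=\frac\alpha2\Bigl(\frac{\alpha^2q}4\Bigr)^{h}.
\]
\end{enumerate}
\end{theorem}
{\em Proof.} See Appendix~\ref{app:family}. \qedblack

\begin{remark}[The two adversaries]
A signed adversary removes each seed at relative cost $\eps$, and the beacons stay
at zero. A nonnegative adversary that wants to keep gate $k$ unresolved must fill
more than $\alpha q$ coordinates of beacon $k$. This multiplies $b^k_t$ by at
least $Q$, although the beacon by itself contracts by a factor of four. After $h$
steps, the relative cost has reached $\eps Q^h=1/\alpha$.
\end{remark}

\begin{remark}[Memory]
The policy stores fewer than $n/2$ bits besides the most recent state, and it does
not use the historical-data vector of \cite{BOM26}. On $\Mc$, it is an explicit
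adaptive policy with a fixed-dimensional memory and a performance guarantee for a
continuum of models. The lists are a relaxation of the consistency set and do not
represent it exactly.
\end{remark}

\section{Sharp exponents}\label{sec:sharp}

We can now answer Problem~\ref{pb} up to a power of $\log n$.

\begin{theorem}\label{thm:sharp}
Fix $L\geq3$ and a noninteger $g>2$. There are constants $c,C>0$, depending only
on $g$ and $L$, such that for all $n\geq2$,
\begin{align}
c\,(n/\log n)^{\lfloor g\rfloor-1}&\leq G(n,g)\leq C\,n^{\lfloor g\rfloor-1},
\label{eq:sharp1}\\
c\,(n/\log n)^{\lfloor g\rfloor-2}&\leq G_{\mathrm{cvx}}(n,g)
\leq C\,n^{\lfloor g\rfloor-2}.\label{eq:sharp2}
\end{align}
The lower bound in \eqref{eq:sharp1} holds already for finite model sets.
\end{theorem}

{\em Proof.}
Let $H=\lfloor g\rfloor$ and $\gamma=(g+H+1)/2$. If $\gamma_+\leq g$, some policy
has gain $\gamma<H+1$, and Theorem~\ref{thm:upper} gives both upper bounds.

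For the lower bounds, put $\eta=g-H$. Take $h=H-1$ and the set $\Mf$ for
\eqref{eq:sharp1}. Take $h=H-2$ and the set $\Mc$ for \eqref{eq:sharp2}, assuming
$H\geq3$. For large $n$, the integer $q=\lfloor\alpha n/(5h\log n)\rfloor$
satisfies $4\alpha^{-4}\leq q\leq n$. By Theorem~\ref{thm:family}, the system has
at most $n$ states, $\gamma_+\leq g$ and
$\gamma_\pm\geq\frac\alpha2(\alpha^2q/4)^h$. Finally, the single scalar model
$A=B=0$ shows that both suprema are at least $1$. After decreasing $c$, this
covers the remaining values of $n$ and the case $H=2$ of \eqref{eq:sharp2}.
\qedblack

\medskip
Table~\ref{tab} lists the exponents. Its first column follows from
Theorem~\ref{thm:upper} with $H=1$.

\begin{table}[ht]
\centering
\caption{Exponent of $n$ in the largest value of $\gamma_\pm$ compatible with
$\gamma_+\leq g$, for fixed $L\geq3$.}
\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
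\textbf{Model sets}&$1<g<2$&$2<g<3$&$3<g<4$&$4<g<5$&$H<g<H+1$, $H\geq2$\\
\midrule
Finite or compact&0&1&2&3&$H-1$\\
Convex&0&0&1&2&$H-2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The role of convexity]
By the minimax theorem, knowing the true element of a convex model set does not
reduce the worst-case norm of the next state. Information that arrives just before
the last step of an episode is therefore not needed, and one round of padding is
saved. Theorem~\ref{thm:sharp} shows that convexity saves no further power of $n$.
\end{remark}

\section{Limits of pairwise certificates and certainty equivalence}\label{sec:ce}

We return to nonnegative disturbances and a finite set
$\M=\{(A_1,B_1),\dots,(A_M,B_M)\}$. Take $s=\one$ and $r=0$ in
\cite[Theorem~2]{BOM26}, and write $\omega\in\R^n_+$ for the disturbance penalty
vector. That theorem imposes inequalities for every consistency set. For the
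initial set $\M$, it requires gains $|K_k|\leq E$ and vectors
$0\leq p_{ij}=p_{ji}\leq\omega$ such that, with $A_{ik}=A_i+B_iK_k$,
\begin{equation}\label{eq:cert}
p_{jk}^\top x\geq\one^\top x+p_{ij}^\top\max\{A_{ik}x,A_{jk}x\}
-\tfrac12\omega^\top|A_{ik}x-A_{jk}x|
\end{equation}
for all $x\geq0$ and all $i,j,k$, except when $i\neq j=k$.

The \emph{model-based optimal gain} of model $i$ is
$K^\star_i=-\operatorname{diag}(\operatorname{sgn}(B_i^\top p_i))E$, where
$p_i\geq0$ solves
\begin{equation}\label{eq:p}
p_i=\one+A_i^\top p_i-E^\top|B_i^\top p_i|
\end{equation}
and $\operatorname{sgn}(0)=0$ \cite{Ran22,BOM26}. By a \emph{CE policy} we mean any
policy of the form $u_t=K^\star_{i_t}x_t$, where $i_t$ is an arbitrary function of
$x_0,\dots,x_t$. The selection may use the exact consistency set.

\begin{theorem}\label{thm:ce}
The following statements hold.
\begin{enumerate}[label=\textit{(\roman*)}]
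\item Let $\M$ be finite and let Assumption~\ref{ass:pos} hold. If the conditions
\eqref{eq:cert} can be met with the penalty vector $\omega$, then
$\max_\ell[\omega]_\ell\geq\gamma_\pm$.
\item On $\Mf$, no CE policy has a gain smaller than $1/(3\eps)$ for nonnegative
disturbances.
\end{enumerate}
Consequently, for every noninteger $g>2$ there is $c>0$ with the following
property. For all large $n$, some finite model set with at most $n$ states, $L=3$
and $\gamma_+\leq g$ admits neither a certificate \eqref{eq:cert} with
$\max_\ell[\omega]_\ell<c(n/\log n)^{\lfloor g\rfloor-1}$ nor a CE policy with
gain below this number.
\end{theorem}
{\em Proof.} See Appendix~\ref{app:ce}. \qedblack

\begin{remark}[Scope]
For feedback gains that do not depend on the consistency set, item~\textit{(i)} is
in essence \cite[Remark~6]{BOM26}, and its proof follows the pairwise argument of
\cite{Ran21}. We include it to show that such dependence does not help the
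certificate. The new content is the size of the gap. The controller class in
\cite[Section~5]{BOM26} also permits gains other than $K^\star_i$.
Item~\textit{(ii)} does not restrict the actual performance of those controllers,
but item~\textit{(i)} limits what \eqref{eq:cert} can certify for them.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With a common input bound and bounded one-step growth, model elimination does not
change which model sets admit a finite gain, but it can change the gain by an
arbitrary power of the dimension. For $L\geq3$ and $\gamma_+\leq g$, with $g>2$ not
an integer, the largest power is $\lfloor g\rfloor-1$ in general and
$\lfloor g\rfloor-2$ for convex sets. The pairwise certificate captures none of
this improvement. Three questions remain open.
\begin{itemize}
\item[\textit{(i)}] Is the logarithm in Theorem~\ref{thm:sharp} necessary?
\item[\textit{(ii)}] What happens at an integer $g\geq2$? Our bounds only place
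the exponent of $G(n,g)$ between $g-2$ and $g-1$.
\item[\textit{(iii)}] Is there a tractable certificate that accounts for the
entrywise maximum of the predictions of all remaining models? This maximum drives
the cost of concealment, whereas \eqref{eq:cert} involves only two predictions at
a time.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\mu$ have gain $\gamma$ for nonnegative disturbances. Since $\gamma\geq1$, we
have $\Delta\leq H$. Put
\[
\beta=1-\frac{\Delta}{2H},\qquad \sigma=\frac{\Delta}{4H\gamma},\qquad
\delta=\frac{\sigma}{HN^hL^{H-1}} .
\]
Then $0<\beta<1$, $0<\delta\leq\sigma\leq1$, and
\begin{equation}\label{eq:beta}
\gamma(1+2H\sigma)=\gamma+\Delta/2=1+H\beta .
\end{equation}

\emph{Clipping.}
Let $x,d\geq0$ and $|\tilde u|\leq E(x+d)$. Write
$\operatorname{clip}_x(\tilde u)$ for the entrywise projection of $\tilde u$ onto
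$[-Ex,Ex]$. If $u=\operatorname{clip}_x(\tilde u)$, then $|\tilde u-u|\leq Ed$.
Hence \eqref{eq:basic} gives, for every model,
\begin{equation}\label{eq:clip}
A(x+d)+B\tilde u=Ax+Bu+f,\qquad
f=Ad+B(\tilde u-u)\geq0,\qquad \|f\|\leq L\|d\| .
\end{equation}

\emph{The policy.}
Time is divided into episodes. We describe one episode in local time, with initial
state $x_0$ and $\xi=\|x_0\|$. It ends at the first $t\geq1$ for which
$\|x_t\|\leq\beta\xi$ or $t=H$. The next episode starts from that state and
discards all earlier data.

For a model $(A,B)$, let $\rho_t=x_{t+1}-Ax_t-Bu_t$ be its residual. Define the
nested sets
\[
\Pl_t=\bigl\{(A,B)\in\M:\ \|(\rho_\tau)_+\|\leq\sigma\xi
\text{ and }\|(\rho_\tau)_-\|\leq\delta\xi\text{ for }0\leq\tau<t\bigr\}.
\]
They are compact, and they are convex if $\M$ is convex. Put $d_0=0$. At the times
$t=0,\dots,h$, let
\[
\tilde x_t=x_t+d_t,\qquad \tilde u_t=\mu_t(\tilde x_0,\dots,\tilde x_t),\qquad
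u_t=\operatorname{clip}_{x_t}(\tilde u_t),
\]
and let $f_t=Ad_t+B(\tilde u_t-u_t)$, which depends on the model. For $t<h$, after
observing $x_{t+1}$, set
\begin{equation}\label{eq:pad}
d_{t+1}=\max_{(A,B)\in\Pl_{t+1}}\bigl(f_t+(\rho_t)_-\bigr),
\end{equation}
with $d_{t+1}=0$ if $\Pl_{t+1}$ is empty. In case~\textit{(i)}, this defines all
inputs of the episode. In case~\textit{(ii)}, the time $H-1=h+1$ remains. There we
apply a minimizer in
\begin{equation}\label{eq:last}
\nu=\min_{|u|\leq Ex_{H-1}}\ \max_{(A,B)\in\Pl_{H-1}}\one^\top(Ax_{H-1}+Bu),
\end{equation}
or $u_{H-1}=0$ if $\Pl_{H-1}$ is empty.

\emph{One episode.}
We claim that if an episode lasts $H$ steps and $\Pl_H\neq\varnothing$, then
\begin{equation}\label{eq:episode}
\sum_{t=0}^H\|x_t\|\leq\gamma(1+2H\sigma)\xi .
\end{equation}
Choose a reference model $(\hat A,\hat B)\in\Pl_{h+1}$. In case~\textit{(i)}, any
element will do. In case~\textit{(ii)}, the objective in \eqref{eq:last} is affine
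in each of its two arguments, and both sets are compact and convex. The minimax
theorem lets us choose the reference model so that
\begin{equation}\label{eq:saddle}
\one^\top(\hat Ax_{H-1}+\hat Bu)\geq\nu\qquad\text{whenever }|u|\leq Ex_{H-1}.
\end{equation}
Write $\hat\rho_t$ and $\hat f_t$ for the vectors belonging to this model. For the
analysis only, put
\[
d_{h+1}=\hat f_h+(\hat\rho_h)_-,\qquad \tilde x_{h+1}=x_{h+1}+d_{h+1}.
\]

Each vector in the maximum \eqref{eq:pad} is nonnegative and has norm at most
$L\|d_t\|+\delta\xi$. Their entrywise maximum has $n$ entries, each at most this
number, and it is also at most their sum when $\M$ is finite. Therefore
\[
\|d_{t+1}\|\leq N(L\|d_t\|+\delta\xi)\quad(t<h),\qquad
\|d_{h+1}\|\leq L\|d_h\|+\delta\xi .
\]
By induction, and since $h+1\leq H$,
\[
\|d_t\|\leq t\,N^{\min\{t,h\}}L^{t-1}\delta\xi\leq\sigma\xi,
\qquad 1\leq t\leq h+1 .
\]
For $0\leq t\leq h$, equation \eqref{eq:clip} gives
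\[
\tilde w_t\coloneqq\tilde x_{t+1}-\hat A\tilde x_t-\hat B\tilde u_t
=d_{t+1}+\hat\rho_t-\hat f_t .
\]
The reference model lies in $\Pl_{t+1}$, so
$d_{t+1}\geq\hat f_t+(\hat\rho_t)_-$. Thus
$0\leq\tilde w_t\leq d_{t+1}+(\hat\rho_t)_+$ and $\|\tilde w_t\|\leq2\sigma\xi$.
We conclude that $\tilde x_0,\dots,\tilde x_{h+1}$ is a closed-loop trajectory of
$\mu$ for the reference model with nonnegative disturbances. It starts at $x_0$
and dominates $x_0,\dots,x_{h+1}$. In case~\textit{(i)}, \eqref{eq:gain} now gives
\eqref{eq:episode}.

In case~\textit{(ii)}, extend this trajectory by one step under $\mu$ with zero
disturbance, and call the new state $\tilde x_H$. By \eqref{eq:clip},
$\tilde x_H\geq\hat Ax_{H-1}+\hat Bu$ for some $u$ with $|u|\leq Ex_{H-1}$. Hence
$\|\tilde x_H\|\geq\nu$ by \eqref{eq:saddle}. Evaluating $x_H$ with any model in
$\Pl_H\subseteq\Pl_{H-1}$ gives $\|x_H\|\leq\nu+\sigma\xi$. Therefore
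\[
\sum_{t=0}^H\|x_t\|\leq\sigma\xi+\sum_{t=0}^H\|\tilde x_t\|
\leq\sigma\xi+\gamma\bigl(1+2(H-1)\sigma\bigr)\xi ,
\]
which implies \eqref{eq:episode}.

It follows that an episode that ends at time $t$ with $\Pl_t\neq\varnothing$
satisfies $\|x_t\|\leq\beta\xi$. For $t<H$, this is the stopping rule. For $t=H$,
we have $\|x_\tau\|>\beta\xi$ for $1\leq\tau<H$, and the assertion follows from
\eqref{eq:episode} and \eqref{eq:beta}.

\emph{Summing over episodes.}
Return to global time and fix $T$. We may assume that $w_t=0$ for $t\geq T$. Let
$\xi_i$ be the norm of the state at the start of episode $i\geq0$, and put
\[
W_i=\sum_{t\text{ in episode }i}
\Bigl(\frac{\|(w_t)_+\|}{\sigma}+\frac{\|(w_t)_-\|}{\delta}\Bigr),
\qquad W=\sum_iW_i .
\]
By \eqref{eq:basic}, every state of episode $i$, including the final one, has norm
at most $L^H(\xi_i+W_i)$. If the true model still belongs to $\Pl_t$ when the
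episode ends, then $\xi_{i+1}\leq\beta\xi_i$. Otherwise one of its residuals, which
are the actual disturbances, exceeds a tolerance. Then $\xi_i\leq W_i$ and
$\xi_{i+1}\leq2L^HW_i$. In both cases $\xi_{i+1}\leq\beta\xi_i+2L^HW_i$, so
\[
\sum_i\xi_i\leq\frac{2H}{\Delta}\bigl(\|x_0\|+2L^HW\bigr).
\]
Each episode has at most $H$ steps. Consequently,
\[
\sum_{t=0}^T\|x_t\|\leq HL^H\Bigl(\sum_i\xi_i+W\Bigr)
\leq\frac{2H^2L^H}{\Delta}\bigl(\|x_0\|+3L^HW\bigr).
\]
Since $\gamma\leq2H$, we have $1/\sigma\leq8H^2/\Delta$ and
$1/\delta\leq8H^3L^{H-1}N^h/\Delta$. Together with $\Delta\leq H$, this gives
\eqref{eq:upper}. \qedblack

\subsection{Proof of Theorem~\ref{thm:family}}\label{app:family}

\emph{Proof of \textit{(i)}.}
Fix $\theta$. The matrix $A$ is nonnegative. The inputs of gate $k$ act only on the
entry $[z^k]_{\theta_k}$. In that row, the only nonzero entry of $|B|E$ lies in the
column of $[z^{k-1}]_{\theta_{k-1}}$ and equals
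\[
\frac\lambda2\Bigl(1-\frac1q+\frac{q-1}q\Bigr)=\lambda\Bigl(1-\frac1q\Bigr).
\]
The corresponding entry of $A$ is $\lambda$, so $A\geq|B|E$. A column of $A+|B|E$
sums to at most $2\lambda+\eps\leq3$ for a chain state, and to $1/4$ for a beacon.
Both properties pass to convex combinations by the triangle inequality, and $\Mc$
is a polytope.

Since $1/\eps\leq q^h$ and $\log\lambda\geq\alpha/2$, we have
$D+1\leq2+2\alpha^{-1}h\log q$. Hence $n=2q(D+1)\leq5\alpha^{-1}hq\log q$. Finally,
$m=Dq^2\leq n^2$.

\medskip
\emph{Proof of \textit{(ii)}.}
Write the true model as the expectation of the model $\theta$ under a fixed
probability distribution, and put
\[
[a^k]_j=\Pr(\theta_k=j),\qquad \pi^k(i,j)=\Pr(\theta_{k-1}=i,\ \theta_k=j).
\]
For $\Mf$, take a point mass and let $H=h+1$. For $\Mc$, let $H=h+2$. Fix a
closed-loop trajectory with nonnegative disturbances $w_t=(w^z_t,w^y_t)$. The
beacons satisfy
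\begin{equation}\label{eq:ycl}
y^k_{t+1}=b^k_ta^k+w^{y,k}_t .
\end{equation}
By \eqref{eq:list}, a label of weight at least $\alpha$ is never removed:
\begin{equation}\label{eq:heavy}
j\notin S^k_t\quad\Longrightarrow\quad[a^k]_j<\alpha .
\end{equation}

\emph{Step 1: a resolved gate removes almost everything.}
Substituting \eqref{eq:policy} in \eqref{eq:chain} and taking the expectation gives
\[
z^k_{t+1}=F^k_tz^{k-1}_t+w^{z,k}_t,\qquad
[F^k_t]_{ji}=\lambda\,\phi^k_t(j)\,\pi^k(i,j).
\]
Here $\phi^k_t(j)=1$ if the gate is not resolved. If it is resolved, then
\[
\phi^k_t(j)=
\begin{cases}
|S^k_t|/q\leq\alpha,&j\in S^k_t,\\
1+|S^k_t|/q\leq\lambda,&j\notin S^k_t.
\end{cases}
\]
In all cases, column $i$ of $F^k_t$ sums to at most $\lambda^2[a^{k-1}]_i$. In
particular, $\|F^k_t\|\leq\lambda^2$.

Suppose that gate $k$ is resolved at time $t$. For $\Mf$, \eqref{eq:heavy} gives
$\theta_k\in S^k_t$, and so
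\begin{equation}\label{eq:kill1}
\|F^k_t\|\leq\alpha\lambda^2 .
\end{equation}
For $\Mc$, \eqref{eq:heavy} gives $[a^k]_j\,\phi^k_t(j)\leq\alpha\lambda$ for every
$j$. If $k<D$, it follows that
\begin{equation}\label{eq:kill2}
\|F^{k+1}_{t+1}F^k_t\|
\leq\max_i\sum_j\lambda^2[a^k]_j\cdot\lambda\,\phi^k_t(j)\,\pi^k(i,j)
\leq\alpha\lambda^4 .
\end{equation}

\emph{Step 2: an unresolved gate has been paid for.}
Let $t\geq0$ and $h+1\leq k\leq D$, and suppose that gate $k$ is not resolved at
time $t+h$. The lists are nested, so $|S^k_{\tau+1}|>\alpha q$ for
$t\leq\tau\leq t+h-1$. For these $\tau$, \eqref{eq:list} and \eqref{eq:beacon} give
\[
\|y^k_{\tau+1}\|\geq\alpha^2q\,b^k_\tau=4Qb^k_\tau,\qquad
b^k_{\tau+1}\geq Qb^k_\tau .
\]
Also $b^k_t\geq\eps\|z^{k-h-1}_t\|$. By \eqref{eq:ycl} and $Q\geq1$,
\begin{equation}\label{eq:paid}
\|w^{y,k}_{t+h-1}\|=\|y^k_{t+h}\|-b^k_{t+h-1}\geq Qb^k_{t+h-1}
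\geq\eps Q^h\|z^{k-h-1}_t\|=\alpha^{-1}\|z^{k-h-1}_t\| .
\end{equation}

\emph{Step 3: contraction over $H$ steps.}
Collect the blocks $F^k_t$ in a block subdiagonal matrix $F_t$. Then
$z_{t+1}=F_tz_t+w^z_t$ and $\|F_t\|\leq\lambda^2$. We claim that, for $t\geq0$,
\begin{equation}\label{eq:contract}
\|F_{t+H-1}\cdots F_tz_t\|\leq\alpha\lambda^{2H}
\bigl(\|z_t\|+\|w^y_{t+h-1}\|\bigr).
\end{equation}
The block $z^\ell_t$ contributes nothing to the left side if $\ell+H>D$. Otherwise
it contributes $\|F^{\ell+H}_{t+H-1}\cdots F^{\ell+1}_tz^\ell_t\|$. With
$k=\ell+h+1$, this product contains the factor $F^k_{t+h}$. For $\Mc$, it also
contains the adjacent factor $F^{k+1}_{t+h+1}$. If gate $k$ is resolved at time
$t+h$, the contribution is at most $\alpha\lambda^{2H}\|z^\ell_t\|$ by
\eqref{eq:kill1} or \eqref{eq:kill2}. If it is not, the contribution is at most
\[
\lambda^{2H}\|z^\ell_t\|\leq\alpha\lambda^{2H}\|w^{y,k}_{t+h-1}\|
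\]
by \eqref{eq:paid}. Different levels $\ell$ are charged to different beacons $k$.
Summing over $\ell$ proves \eqref{eq:contract}.

\emph{Step 4: the gain.}
Fix $T$ and put
\[
\Sigma_z=\sum_{t=0}^T\|z_t\|,\qquad W_z=\|z_0\|+\sum_{t=0}^{T-1}\|w^z_t\|,
\]
with $\Sigma_y$ and $W_y$ defined in the same way. Set $w^z_{-1}=z_0$. Then
\[
z_t=F_{t-1}\cdots F_{t-H}z_{t-H}
+\sum_{j=0}^{\min\{t,H-1\}}F_{t-1}\cdots F_{t-j}\,w^z_{t-j-1},
\]
where the first term is omitted for $t<H$ and the product for $j=0$ is the
identity. Summing norms over $t\leq T$ and using \eqref{eq:contract} gives
\[
\Sigma_z\leq\lambda^{2H}(\alpha\Sigma_z+\alpha W_y+HW_z).
\]
By \eqref{eq:ycl}, $\|y_{t+1}\|\leq\frac14\|y_t\|+\eps\|z_t\|+\|w^y_t\|$, so
$\Sigma_y\leq\frac43(W_y+\eps\Sigma_z)$. Since $\alpha H\leq1/24$, we have
$\lambda^{2H}\leq e^{2\alpha H}<1.1$. Therefore
\[
\Sigma_z+\Sigma_y\leq\kappa(HW_z+\alpha W_y)+\tfrac43W_y,\qquad
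\kappa\coloneqq\frac{(1+\frac43\eps)\lambda^{2H}}{1-\alpha\lambda^{2H}}\geq1 .
\]
As $H\geq2$, the right side is at most $\kappa H(W_z+W_y)$. From
$\eps\leq\alpha\leq1/72$ we get $1+\frac43\eps\leq e^{2\alpha}$ and
$(1-1.1\alpha)^{-1}\leq e^{2\alpha}$. Thus
\[
\kappa\leq e^{2\alpha H+4\alpha}\leq e^{4\alpha H}\leq1+8\alpha H .
\]
The policy therefore has gain $H+8\alpha H^2\leq H+\eta$.

\medskip
\emph{Proof of \textit{(iii)}.}
Since $\Mf\subset\Mc$, it suffices to treat $\Mf$. Fix a policy. We construct
labels $\theta_t$ and states $x_t$, for $t=0,\dots,D$, such that the only nonzero
entry of $x_t$ is $c_t=[z^t_t]_{\theta_t}$. Start with $\theta_0=1$ and $c_0=1$.
Given $x_0,\dots,x_t$ with $t<D$, let $u_t$ be the input of the policy. Choose
$\theta_{t+1}$ as an index $j$ that maximizes $[u^{t+1}_t]_{\theta_tj}$, and put
\begin{equation}\label{eq:c}
c_{t+1}=\lambda\Bigl(c_t+\frac12[u^{t+1}_t]_{\theta_t\theta_{t+1}}
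-\frac1{2q}\sum_{j=1}^q[u^{t+1}_t]_{\theta_tj}\Bigr).
\end{equation}
A maximum is at least an average, so $c_{t+1}\geq\lambda c_t$.

Now consider the single fixed model $\theta$ obtained at the end. By \eqref{eq:E},
all gates other than gate $t+1$ have zero input at time $t$. The prediction of
this model therefore agrees with $x_{t+1}$, except for the seed
$\eps c_te_{\theta_{t+h+1}}$ in beacon $t+h+1$ when $t+h+1\leq D$. The disturbance
that removes this seed is signed and has norm at most $\eps c_t$. Hence
$x_0,\dots,x_D$ is a closed-loop trajectory.

Let $\Sigma=\sum_{t=0}^Dc_t$, so that $\Sigma\geq\lambda^D\geq1/\eps$. If the
policy has gain $\gamma$ for signed disturbances, then
\[
\Sigma\leq\gamma(1+\eps\Sigma)\leq2\gamma\eps\Sigma .
\]
Thus $\gamma\geq1/(2\eps)$. \qedblack

\subsection{Proof of Theorem~\ref{thm:ce}}\label{app:ce}

\emph{Proof of \textit{(i)}.}
Allow signed disturbances, and define
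\[
\zeta_{i,t}=\sum_{\tau<t}\omega^\top|x_{\tau+1}-A_ix_\tau-B_iu_\tau|,\qquad
V_t=\max_{i,j}\Bigl\{p_{ij}^\top x_t-\tfrac12(\zeta_{i,t}+\zeta_{j,t})\Bigr\}.
\]
At time $t$, apply $u_t=K_kx_t$, where $k$ minimizes $\zeta_{k,t}$. For scalars
$0\leq p\leq\omega_0$, the function $v\mapsto pv-\frac12\omega_0(|v-a|+|v-b|)$ is
nondecreasing up to $\max\{a,b\}$ and nonincreasing afterwards. Its maximum is
$p\max\{a,b\}-\frac12\omega_0|a-b|$.

Take a pair $(i,j)$ that attains $V_{t+1}$. By symmetry, we can order it so that
the excluded case $i\neq j=k$ does not occur. The scalar bound in each coordinate,
followed by \eqref{eq:cert} and $\zeta_{k,t}\leq\zeta_{i,t}$, gives
\[
\|x_t\|+V_{t+1}\leq p_{jk}^\top x_t-\tfrac12(\zeta_{i,t}+\zeta_{j,t})\leq V_t .
\]
Sum over $t\leq T$, taking $w_T=0$. We have $V_0\leq\omega^\top x_0$. Choosing the
true model for both indices gives $V_{T+1}\geq-\sum_{t<T}\omega^\top|w_t|$. Hence
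the policy has gain $\max_\ell[\omega]_\ell$ for signed disturbances.

\medskip
\emph{Proof of \textit{(ii)}.}
For each model in $\Mf$, equation \eqref{eq:p} is solved by giving every beacon
entry the value $4/3$ and computing the chain entries from level $D$ downward.
Since $A\geq|B|E$, the entries obtained are at least $1$, as are those of any
nonnegative solution. Each column of $B$ has at most one nonzero entry. The
model-based optimal input of a model $\vartheta$ is therefore
\[
[u^k]_{ij}=
\begin{cases}
0,&i\neq\vartheta_{k-1},\\
-[z^{k-1}]_i,&i=\vartheta_{k-1},\ j=\vartheta_k,\\
+[z^{k-1}]_i,&i=\vartheta_{k-1},\ j\neq\vartheta_k .
\end{cases}
\]

Fix a CE policy. Construct the chain states as in the proof of
Theorem~\ref{thm:family}\textit{(iii)}, with two changes. First, if the policy
selects the model $\vartheta$ at time $t$, choose $\theta_{t+1}\in\{1,2\}$
different from $\vartheta_{t+1}$. Then \eqref{eq:c} gives $c_{t+1}=\lambda c_t$ or
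$c_{t+1}=\lambda(1+1/q)c_t$. So again $\Sigma=\sum_{t=0}^Dc_t\geq1/\eps$. Second,
let the beacons follow
\[
y_0=0,\qquad y^k_{t+1}=b^k_t(e_1+e_2).
\]
This rule does not refer to labels that are chosen later.

All labels of the final model $\theta$ lie in $\{1,2\}$. For this model, the
disturbance is zero in the chain and equals $b^k_te_{3-\theta_k}\geq0$ in beacon
$k$. Thus $\|w_t\|=\sum_kb^k_t$ and $\|y_{t+1}\|=2\|w_t\|$. With $w_{-1}=0$,
\[
\|w_t\|\leq\tfrac14\|y_t\|+\eps c_t=\tfrac12\|w_{t-1}\|+\eps c_t ,
\]
and hence $\sum_{t<D}\|w_t\|\leq2\eps\Sigma$. If the policy has gain $\gamma$ for
nonnegative disturbances, then
$\Sigma\leq\gamma(1+2\eps\Sigma)\leq3\gamma\eps\Sigma$. This proves \textit{(ii)}.

\medskip
The last assertion of the theorem follows from \textit{(i)}, \textit{(ii)} and
Theorem~\ref{thm:family}, with the parameters used for \eqref{eq:sharp1}.
\qedblack

\end{document}
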